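# Nested Catalyst Acceleration for Non-Convex Problems with Hidden Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods find an $\varepsilon$-stationary point of an $L$-smooth, $\rho$-weakly convex function with initial gap $\Delta$ in about $\sqrt{L\rho}\,\Delta/\varepsilon^2$ steps, and this is optimal in terms of $\rho$. We show that, up to a subpolynomial factor, $\rho$ can be replaced by a smaller quantity in which negative curvature at a point with gradient $g$ is discounted by $\min\{1,\varepsilon^2/\|g\|^2\}$. The method applies Catalyst acceleration to itself recursively. It needs no knowledge of the negative curvature and covers composite objectives and finite sums. On functions that are convex after an unknown smooth change of variables, it improves the exponent for stationarity from $2$ to $3/2+o(1)$. With bounded level sets, it also attains the accelerated rate $\varepsilon^{-1/2-o(1)}$ in function value. For deterministic methods, a lower bound shows that the stationarity guarantee is nearly tight for every curvature profile of at most quadratic growth.

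## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^p}\ f(x):=F(x)+\psi(x),\qquad F:=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

Each $f_i$ has an $L$-Lipschitz gradient, and $\psi$ is proper, closed and convex with a computable proximal map. A weakly convex regularizer fits this form after a quadratic is moved into the $f_i$. We write $\rho\le L$ for the weak convexity constant of $f$, set $f^*=\inf f$, and assume $\Delta:=f(x_0)-f^*<\infty$.

The 4WD-Catalyst scheme of Paquette, Lin, Drusvyatskiy, Mairal and Harchaoui [1] wraps a linearly convergent convex method and does not need to know $\rho$. Its global complexity theorem has three parts. The scheme reaches $\operatorname{dist}(0,\partial f(x))\le\varepsilon$ in $\tilde O(\varepsilon^{-2})$ iterations. If $f$ is convex, it does so in $\tilde O(\varepsilon^{-2/3})$ iterations, and it reaches $f(x)-f^*\le\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$.

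Later work found the optimal dependence on $\rho$ (Section 3). Those bounds still charge for the worst negative curvature anywhere in space, so their exponent is $2$ for any fixed $\rho>0$. The authors of [1] hoped that acceleration would also exploit convexity hidden in a nonconvex objective, but offered this as a heuristic. Two questions arise.

1. Must an algorithm pay in full for negative curvature at points that are far from stationary?
2. Can a method accelerate on a function that is convex only in an unknown system of coordinates?

We answer no to the first and yes to the second. For a $C^2$ function, our bounds depend on

$$\rho_\varepsilon=\sup_x\ \big(-\lambda_{\min}(\nabla^2f(x))\big)_+\cdot\min\Big\{1,\frac{\varepsilon^2}{\|\nabla f(x)\|^2}\Big\}\ \le\ \rho .$$

Section 2 defines $\rho_\varepsilon$ for every problem (1). Our algorithm, Nested Catalyst, replaces $\rho$ by $\rho_\varepsilon$ with no further assumption. It also extends both convex guarantees of [1] to a class of nonconvex functions, and improves the exponent $2/3$ to $1/2+o(1)$ on that class.

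| | Stationarity, general $f$ | Stationarity, hidden convexity | Function value, hidden convexity |
|---|---|---|---|
| 4WD-Catalyst [1] | $L\Delta/\varepsilon^2$ | $L\Delta/\varepsilon^2$ | not covered |
| Best earlier bound known to us | $\sqrt{L\rho}\,\Delta/\varepsilon^2$ [6] | $\sqrt{L\rho}\,\Delta/\varepsilon^2$ [6] | $LD^2/\varepsilon$ [16] |
| This paper | $\sqrt{L\rho_\varepsilon}\,\Delta/\varepsilon^2$ | $\sqrt{LM}\,\Delta/\varepsilon^{3/2}$ | $D\sqrt{(1+MD)L/\varepsilon}$ |

*Table 1. Main terms for $n=1$, without logarithmic factors or, in the last row, a factor $\varepsilon^{-o(1)}$. The constants $M$ and $D$ are those of Proposition 2.2.*

**Related work.** Fatkhullin, He and Hu [16] analyze gradient methods under an unknown convex reparametrization. They require less smoothness of the reparametrization than we do, and their rates are not accelerated. Prox-linear methods [17] need access to the inner map. Acceleration is also known under quasar-convexity [18], under conditions involving the projection onto the minimizers [19], and under a Lipschitz Hessian [4]. We assume none of these. Bounds on the Hessian *norm* in terms of the gradient norm appear in [20]. We bound only the negative part in this way.

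Several ingredients are borrowed. Accelerating the proximal point method goes back to Güler [3] and is the basis of Catalyst [2]. Local hypomonotonicity and local Moreau envelopes come from prox-regularity and variational convexity [21, 22]. Recursive acceleration is familiar from linear system solvers [24] and quadratic minimax problems [25]. Our contribution is to use recursion so that each level sees a convex problem, even where $f$ is far from convex.

**Organization of the paper.** Section 2 develops the tools and Section 3 reviews earlier rates. Section 4 gives the basic recursion, and Section 5 gives the adaptive algorithm, the main theorem and the lower bound. Section 6 supplies inner solvers. The longer proofs are in the appendices.

## 2 Tools for nonconvex optimization

Let $\Gamma=\{(x,g):g\in\partial f(x)\}$. We call its elements *pairs*. Since $f+\frac\rho2\|\cdot\|^2$ is closed and convex, $\Gamma$ is closed. For two pairs, $\delta x$ and $\delta g$ denote the differences of their components. All balls are open.

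### 2.1 Weak convexity at a pair

**Definition 2.1.** For $w\in\Gamma$, let $\nu(w)$ be the infimum of all $a\ge0$ such that

$$\langle\delta g,\delta x\rangle\ge-a\|\delta x\|^2 \tag{2}$$

holds for any two pairs in some neighborhood of $w$. For $\gamma>0$, set

$$\rho_\gamma:=\sup_{(x,g)\in\Gamma}\ \nu(x,g)\,\frac{\gamma^2}{\max\{\gamma^2,\|g\|^2\}}.$$

We always have $\rho_\gamma\le\rho$, and $\rho_\gamma/\gamma^2$ is nonincreasing in $\gamma$. For a $C^2$ function, $\nu$ is the negative part of the least Hessian eigenvalue. For example, if $f$ is $C^2$ and $e^{f/b}$ is convex for some $b>0$, then $\nu\le\|g\|^2/b$ and $\rho_\gamma\le\gamma^2/b$.

**Proposition 2.2 (Hidden convexity).** *Suppose $f=H\circ c$, where $H$ is closed and convex, the Jacobian $\nabla c$ is $\beta$-Lipschitz, and $\|\nabla c(x)^\top v\|\ge\mu\|v\|$ for all $x,v$ and some $\mu>0$. With $M=\beta/\mu$,*

$$\nu(x,g)\le M\|g\|\quad\text{on }\Gamma, \tag{3}$$

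*and hence $\rho_\gamma\le M\gamma$. If $x^*$ minimizes $f$ and $\|c(x)-c(x^*)\|\le\mu D$ whenever $f(x)\le f(x_0)$, then also*

$$f(x)-f^*\le D\|g\|\quad\text{for all pairs with }f(x)\le f(x_0). \tag{4}$$

*Proof.* By the chain rule [23, Theorem 10.6], $g=\nabla c(x)^\top v$ with $v\in\partial H(c(x))$, so $\|v\|\le\|g\|/\mu$. Therefore

$$f(x')-f(x)\ge\langle v,c(x')-c(x)\rangle\ge\langle g,x'-x\rangle-\tfrac12M\|g\|\,\|x'-x\|^2.$$

Adding this bound for two nearby pairs gives (3). Its first inequality at $x'=x^*$ gives (4). ∎

### 2.2 Branches of the proximal map

For $\sigma>0$, define $\pi_\sigma(x,g)=x+g/\sigma$. The equation $\pi_\sigma(x,g)=y$ says that $x$ is stationary for $f+\frac\sigma2\|\cdot-y\|^2$.

Suppose two pairs satisfy (2) with $a\le\sigma/4$, and put $\delta y=\delta x+\delta g/\sigma$. Expanding $\langle\delta x,\delta y\rangle$, $\|\delta y\|^2$ and $\langle\delta g,\delta y\rangle$ gives

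$$\|\delta x\|\le\tfrac43\|\delta y\|,\qquad\|\delta g\|\le\sigma\|\delta y\|,\qquad\langle\delta g,\delta y\rangle\ge-2a\|\delta y\|^2. \tag{5}$$

For $\sigma>4\rho$ every proximal subproblem is strongly convex. Then $\pi_\sigma:\Gamma\to\mathbb R^p$ is a homeomorphism and (5) holds globally. We will use much smaller $\sigma$, for which $\pi_\sigma$ need not be injective.

A *$\sigma$-branch* on a ball $B$ is a continuous map $W:B\to\{w\in\Gamma:\nu(w)<\sigma/4\}$ with $\pi_\sigma\circ W=\mathrm{id}$.

**Lemma 2.3 (Uniqueness).** *Let $W$ be a $\sigma$-branch on $B$. Let $\chi$ be a continuous map from a connected space into $\Gamma$ such that $\pi_\sigma\circ\chi$ takes values in $B$. If $\chi=W\circ\pi_\sigma\circ\chi$ at one point, then this holds everywhere.*

*Proof.* The set of agreement is closed. It is also open, because by (5) the map $\pi_\sigma$ is injective near every point of the branch. ∎

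**Lemma 2.4 (Existence).** *Let $\bar w=(\bar x,\bar g)\in\Gamma$ and $0<a\le\sigma/4$. Suppose $\nu(x,g)<a$ whenever $\|g\|\le\|\bar g\|+\sigma R$. Then there is a $\sigma$-branch $W=(X,G)$ through $\bar w$ on $B(\pi_\sigma(\bar w),R)$. Any two of its points satisfy (2) and (5). The local envelope*

$$E(y):=f(X(y))+\frac{\|G(y)\|^2}{2\sigma}$$

*has gradient $G$, and so is $\sigma$-smooth and $2a$-weakly convex on the ball.*

*Proof.* The set $\mathcal O=\{\nu<a\}$ is open in $\Gamma$, and $\Gamma$ is homeomorphic to $\mathbb R^p$. By (5), $\pi_\sigma$ is locally injective on $\mathcal O$. By invariance of domain it is a local homeomorphism there.

Lift a segment from the center of the ball to a point $y$ of the ball, starting at $\bar w$. By (5), a partial lift is Lipschitz and satisfies $\|g\|\le\|\bar g\|+\sigma R$. It has a limit in the closed set $\Gamma$, and that limit lies in $\mathcal O$ by hypothesis. Hence the lift extends to the whole segment. Let $W(y)$ be its endpoint. Finitely many local inverses of $\pi_\sigma$ cover the lifted segment, and the same inverses lift all nearby segments. Thus $W$ is continuous.

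Inequality (2) is equivalent to $\|2(1-a/\sigma)\delta x-\delta y\|\le\|\delta y\|$. This is a Lipschitz condition on a function of $y$. It holds locally, so it holds on the convex ball.

Finally, apply the subgradient inequality for $\rho$-weakly convex functions at two points of the branch. It shows that the increment of $f\circ X$ is $\langle G,\delta x\rangle+O(\|\delta y\|^2)$. The increment of $E$ is therefore $\langle G,\delta y\rangle+O(\|\delta y\|^2)$. ∎

## 3 Earlier rates for weakly convex functions

We list the main terms of the known bounds for reaching an $\varepsilon$-stationary point.

- For $n=1$, proximal point steps with an accelerated inner solver cost $\tilde O(\sqrt{L\rho}\,\Delta/\varepsilon^2)$ gradients [4, 5]. Lan, Ouyang and Zhang [6] remove the logarithm and the need to know $L$ and $\rho$. They also obtain $O(\varepsilon^{-1/2})$ for convex $f$. Matching lower bounds come from [7, 8].
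- If every component is $\rho$-weakly convex, $\tilde O((n\rho+\sqrt{nL\rho})\Delta/\varepsilon^2)$ component gradients suffice [9, 10]. Condat and Richtárik [14] analyze PAGE on this class.
- If only the average is $\rho$-weakly convex, the bound is $\tilde O((n\rho+n^{3/4}\sqrt{L\rho})\Delta/\varepsilon^2)$ [4, 11]. Zhou and Gu [8] match it for $\rho\lesssim L/\sqrt n$, for linear-span methods under mean-squared smoothness.
- With no restriction on $\rho$, the rate $\sqrt n\,L\Delta/\varepsilon^2$ of [12] is optimal [13].

The lower bounds leave no room for a polynomial gain in terms of $\rho$ alone. Our results put $\rho_\varepsilon$ in place of $\rho$ in the first and third bounds. Under (3), this gains a factor of order $\varepsilon^{-1/2+o(1)}$.

## 4 The Basic Nested Catalyst algorithm

Small curvature near stationary points does not make a proximal subproblem convex. On a ball of radius $R$, the gradient of a smooth $f$ may vary by $LR$, and an accelerated method may enter regions of strong negative curvature. The gradient of a local envelope with parameter $m^2\sigma$ varies by only $m^2\sigma R$. We therefore solve the subproblem with parameter $\sigma$ by accelerating on that envelope. Its gradients are themselves proximal subproblems, which we solve in the same way.

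### 4.1 Halving steps

Let $w=(x,g)\in\Gamma$ and $y\in\mathbb R^p$, and put $R=\|\pi_\sigma(w)-y\|$. The *residual* of $(w,y)$ at level $\sigma$ is

$$r=\sigma R=\|g+\sigma(x-y)\|.$$

A *halving step* returns a pair $W(y')$ with $\|y'-y\|\le R/2$, where $W$ is the $\sigma$-branch through $w$ on $B(\pi_\sigma(w),2R)$. If $R=0$, it returns $w$.

**Assumption on the inner method.** A *base solver with threshold* $\kappa\in(0,5L]$ takes $(w,y,\sigma)$ and always returns a pair. It returns a halving step whenever $\sigma\ge\kappa$ and $\nu<\sigma/4$ at all pairs whose subgradient has norm at most $\|g\|+12r$.

Section 6 constructs base solvers. Until then, we count calls to the base solver.

> **Algorithm 1: $\mathrm{Halve}_j(w,y)$**
>
> The parameters are $\sigma_0>0$, $m\ge27$ and $J\ge1$. Put $\sigma_j=m^{2j}\sigma_0$ and $\theta=1/(2m)$.
>
> If $\pi_{\sigma_j}(w)=y$, return $w$. If $j=J$, return the output of the base solver at level $\sigma_J$.
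>
> Otherwise set $u_0=v_0=\pi_{\sigma_{j+1}}(w)$. For $k=0,\dots,N:=\lceil12m\log m\rceil$:
>
> 1. Set $z_k=(u_k+\theta v_k)/(1+\theta)$.
> 2. Repeat $w\leftarrow\mathrm{Halve}_{j+1}(w,z_k)$ a total of $\lceil\log_2(9m^8)\rceil$ times.
> 3. Set $d_k=\pi_{\sigma_j}(w)-y$.
> 4. Set $u_{k+1}=z_k-d_k/(2m^2)$ and $v_{k+1}=(1-\theta)v_k+\theta z_k-d_k/m$.
>
> Return $w$.

### 4.2 Convergence analysis

From now on, $c$ and $C$ denote positive absolute constants.

**Theorem 4.1 (Inner complexity).** *Let $r_0>0$ and $\sigma_J\ge\kappa$. Suppose*

$$\sigma_0\ge5\min\{\rho,\ 11^{2J+2}m^4\rho_{r_0}\}. \tag{6}$$

*If $\|g\|\le mr_0$ and the residual at level $\sigma_0$ is at most $r_0$, then $\mathrm{Halve}_0(w,y)$ returns a halving step. On any input, it makes at most $(Cm\log^2m)^J$ calls.*

The proof is in Appendix A. From one level to the next, the regularization grows by $m^2$ while the subgradients grow by only $O(m)$. This is why negative curvature may grow quadratically with the subgradient.

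## 5 The Nested Catalyst algorithm

### 5.1 Adaptation to unknown curvature

The outer loop takes proximal point steps with a parameter proportional to $\|g\|^2$. Each phase halves the subgradient norm. The proportionality constant and the depth are found by interleaving several runs.

> **Algorithm 2: Nested Catalyst**
>
> The inputs are $x_0$, $\varepsilon$, $L$ and a base solver with threshold $\kappa$. Set
>
> $$x_1=\operatorname{prox}_{\psi/(5L)}\big(x_0-\tfrac1{5L}\nabla F(x_0)\big),\qquad g_1=\nabla F(x_1)-\nabla F(x_0)+5L(x_0-x_1),$$
>
> and $w=(x,g)=(x_1,g_1)$.
>
> For $s=1,2,\dots$, while $\|g\|>\varepsilon$, perform the following phase. Set $\gamma=\max\{\varepsilon,\|g\|/2\}$. Start one run from $w$ for every $i\ge0$ and $J\ge1$. Interleave the runs so that run $(i,J)$ receives a share at least $c/((i+1)J)^2$ of the calls. Step $k\ge1$ of that run, from its current pair $(x,g)$, is:
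>
> 1. Set
> $$\sigma=5L\min\Big\{1,\frac{\|g\|^2}{2^i\gamma^2}\Big\},\qquad m=\max\{27,(\kappa/\sigma)^{1/(2J)}\},\qquad t=\frac{2^{-s}\varepsilon}{5L(k+1)^2}.$$
> 2. With $\sigma_0=\sigma$, apply $\mathrm{Halve}_0(\cdot,x)$ a total of $\lceil\log_2(\|g\|/(\sigma t))\rceil$ times, obtaining $w'=(x',g')$.
> 3. Accept $w'$ as the run's current pair if
> $$\|\pi_\sigma(w')-x\|\le t\quad\text{and}\quad f(x')+\frac{\|g'\|^2}{2\sigma}\le f(x)+\frac{\sigma t^2}2. \tag{7}$$
> Otherwise abandon the run.
>
> The phase ends when some run accepts a pair with $\|g'\|\le\gamma$. That pair becomes $w$.

### 5.2 Convergence analysis

Set

$$Q=16+\frac{L\Delta}{\varepsilon^2},\qquad\omega=\exp\big(C\sqrt{\log Q\,\log\log Q}\big)=Q^{o(1)}.$$

**Theorem 5.1 (Global complexity).** *Algorithm 2 has the following guarantees.*

1. *For every problem (1), it returns $x$ with $\operatorname{dist}(0,\partial f(x))\le\varepsilon$, and its number of calls is at most*
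$$\omega\left[1+\frac{\sqrt{\kappa\Delta}}{\varepsilon}+\big(\sqrt{\kappa\rho_\varepsilon}+\rho_\varepsilon\big)\frac{\Delta}{\varepsilon^2}\right].$$
2. *If (3) and (4) hold, its number of calls is at most*
$$\omega\left[1+MD+\sqrt{\frac{(1+MD)\,\kappa D}{\varepsilon}}\right].$$
3. *If (3) and (4) hold and it is run with tolerance $\varepsilon/D$ (also used in $Q$), it returns $x$ with $f(x)-f^*\le\varepsilon$, and its number of calls is at most*
$$\omega\left[1+MD+D\sqrt{\frac{(1+MD)\,\kappa}{\varepsilon}}\right].$$

*If $f$ is convex with a minimizer $x^*$, statements 2 and 3 hold with $M=0$, $D=3\|x_0-x^*\|$, and a power of $\log Q$ in place of $\omega$. The same replacement of $\omega$ is valid in statement 1 if $\rho_\varepsilon$ is replaced by $\rho$.*

The proof is in Appendix B. By the last paragraph of the theorem, the overhead stays polylogarithmic in the cases treated in [1].

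### 5.3 Optimality

**Theorem 5.2 (Lower bound).** *Let $0<a\le L$ and $\varepsilon^2\le ca\Delta$. For every deterministic first-order method there is an $L$-smooth function $f$, in some finite dimension, such that:*

- *$f(0)-f^*\le\Delta$;*
- *$\nu\le a$ everywhere, and $\nu=0$ wherever $\|\nabla f\|\le\varepsilon$;*
- *the method needs at least $c\sqrt{La}\,\Delta/\varepsilon^2$ queries to find an $\varepsilon$-stationary point.*

The proof is in Appendix D.

Consider the class $\nu(x,g)\le a(\|g\|)$, where $a(\gamma)$ is nondecreasing and $a(\gamma)/\gamma^2$ is nonincreasing. On this class $\rho_\varepsilon\le a(\varepsilon)$, and the class contains the function of Theorem 5.2 with $a=a(\varepsilon)$. For $n=1$ and $C\varepsilon^2/\Delta\le a(\varepsilon)\le L$, its deterministic complexity is therefore

$$\sqrt{L\,a(\varepsilon)}\ \Delta/\varepsilon^2$$

up to the factor $\omega$. The upper bound uses the full gradient solver of Section 6. In particular, the exponent $3/2$ is optimal under (3).

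**Remark 5.3.** We do not know whether $\omega$ can be made polylogarithmic in general. The lower bound concerns condition (3), and we do not claim it for the smaller class of Proposition 2.2. The constants are large, and we make no claim about practical speed.

## 6 Applications to existing algorithms

When $\sigma>4\rho$ there is only one branch, so a base solver only has to halve the residual.

**Full gradient method.** For $\sigma\ge5L$, let $x'$ minimize $\langle\nabla F(x),\cdot\rangle+\psi+\frac\sigma2\|\cdot-y\|^2$. Strong convexity gives $\|x'-x\|\le r/\sigma$. The optimality condition yields a pair with residual $\|\nabla F(x')-\nabla F(x)\|\le r/5$. This is a base solver with $\kappa=5L$, and it gives the last row of Table 1.

**Any linearly convergent method.** Write $h=f+\frac\sigma2\|\cdot-y\|^2$. The assumption of [1] on a method $\mathcal M$ is that, for $\sigma>\rho$,

$$\operatorname{dist}^2(0,\partial h(z_t))\le A_\sigma(1-\tau_\sigma)^t\big(h(z_0)-\min h\big),$$

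with $A_\sigma$ and $\tau_\sigma$ increasing in $\sigma$. We assume that the subgradient attaining this distance can be computed.

Fix $\kappa_{\rm cvx}\le L$ and let $\kappa=\max\{\kappa_{\rm cvx},5\rho\}$. For $\kappa\le\sigma<5L$, the gap at $z_0=x$ is at most $r^2/\sigma$. Hence $\lceil\tau_{\kappa_{\rm cvx}}^{-1}\log(4A_{5L}/\kappa_{\rm cvx})\rceil$ iterations halve the residual. For larger $\sigma$ we use the full gradient step.

The main term of Theorem 5.1 then becomes

$$\tau_{\kappa_{\rm cvx}}^{-1}\sqrt{(\kappa_{\rm cvx}+\rho)\,\rho_\varepsilon}\ \frac{\Delta}{\varepsilon^2},\qquad\text{compared with}\qquad\big(\tau_L^{-1}+\tau_{\kappa_{\rm cvx}}^{-1}\big)\frac{L\Delta}{\varepsilon^2}\quad\text{in [1]}.$$

Knowledge of $\rho$ is unnecessary. Outputs are certified by their subgradients, so one can interleave copies with $\kappa=5L\cdot2^{-i}\ge\kappa_{\rm cvx}$ at a logarithmic cost.

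**Incremental methods.** For finite sums, the threshold can be far below $\rho$. The solver must then stay on the correct branch of a nonconvex subproblem.

**Proposition 6.1.** *Suppose every $f_i$ is $\ell$-weakly convex, where $0\le\ell\le L$. Proximal SARAH gives a base solver with threshold*

$$\kappa=L/n+\sqrt{L\ell/n}.$$

*For any $\zeta\in(0,1)$, each call can be made to fail with probability at most $\zeta$ using $O(n\log(2/\zeta))$ component gradients.*

The proof is in Appendix C. Give the $t$-th call failure probability $\zeta/(2t^2)$. Then all calls that meet the solver's conditions succeed with probability at least $1-\zeta$. The choice $\ell=L$ is always valid and yields the following bound.

**Corollary 6.2.** *For every problem (1), with probability at least $1-\zeta$, Nested Catalyst finds an $\varepsilon$-stationary point within*

$$\omega\log\frac2\zeta\left[n+\frac{n^{3/4}\sqrt{L\Delta}}{\varepsilon}+\big(n^{3/4}\sqrt{L\rho_\varepsilon}+n\rho_\varepsilon\big)\frac{\Delta}{\varepsilon^2}\right]$$

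*component evaluations.*

Under (3), the main term is $n^{3/4}\sqrt{LM}\,\Delta/\varepsilon^{3/2}$. For convex components we may take $\ell=0$. Statements 2 and 3 of Theorem 5.1 then give $\tilde O(n+\sqrt{nLD/\varepsilon})$ and $\tilde O(n+D\sqrt{nL/\varepsilon})$.

## Appendix A. Analysis of the basic algorithm

**Lemma A.1 (One level).** *Let $j<J$ and $\sigma=\sigma_j$, and let $(w,y)$ have residual $r=\sigma R>0$. Suppose $\nu<\sigma/4$ at all pairs whose subgradient has norm at most $\|g\|+10m^2r$.*

*As long as the earlier inner calls have returned halving steps, each inner call of $\mathrm{Halve}_j(w,y)$ has subgradient norm at most $\|g\|+10m^2r$ and residual at most $9mr$. If all inner calls return halving steps, so does $\mathrm{Halve}_j$.*

*Proof.* Put $\sigma^+=m^2\sigma$, $y_0=\pi_\sigma(w)$ and $z_0=\pi_{\sigma^+}(w)$.

*Step 1: the convex problem.* Apply Lemma 2.4 twice with $a=\sigma/4$. It gives a $\sigma$-branch $W$ on $B(y_0,2R)$ and a $\sigma^+$-branch $W^+$ on $\mathcal B=B(z_0,10R)$, both through $w$. Let $E^+$ be the envelope of $W^+$ and define

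$$\Psi(z)=\tfrac12\|z-y\|^2+\Big(\frac1\sigma-\frac1{\sigma^+}\Big)E^+(z).$$

On $\mathcal B$, this function is $\frac12$-strongly convex and $m^2$-smooth, and

$$\nabla\Psi(z)=\pi_\sigma(W^+(z))-y.$$

Let $Z=\pi_{\sigma^+}\circ W$. It is a convex combination of the identity and the first component of $W$, so it is $\frac43$-Lipschitz and takes values in $\mathcal B$. Lemma 2.3 gives

$$W=W^+\circ Z,\qquad\nabla\Psi(Z(y'))=y'-y. \tag{8}$$

Thus $z^*=Z(y)$ minimizes $\Psi$ on $\mathcal B$, and $\|z^*-z_0\|\le2R$.

*Step 2: the accelerated iteration.* Define $\Lambda(u,v)=\Psi(u)-\Psi(z^*)+\frac14\|v-z^*\|^2$. We prove two claims by induction on $k$.

- (a) The points $u_k,v_k$ lie in $\mathcal B$, and $\Lambda(u_k,v_k)\le2R^2(1-\theta)^k+6R^2/m^6$.
- (b) Iteration $k$ starts from a pair $W^+(z)$ with $\|z-z_k\|\le9R/m$.

Both hold for $k=0$, since $\|\nabla\Psi(z_0)\|=R$.

Assume them for $k$. By (a), the points $u_k,v_k,z_k$ lie within $4R$ of $z^*$. The balls that define the inner halving steps lie within $27R/m\le R$ of $z_k$, hence inside $\mathcal B$. By Lemma 2.3, these steps stay on $W^+$. Their subgradients therefore have norm at most $\|g\|+10\sigma^+R$, and their residuals are at most $9\sigma^+R/m$. These are the bounds stated in the lemma.

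The inner calls end at a pair $W^+(\tilde z_k)$ with $\|\tilde z_k-z_k\|\le R/m^9$. Since $d_k=\nabla\Psi(\tilde z_k)$,

$$\|d_k-\nabla\Psi(z_k)\|\le R/m^7. \tag{9}$$

Let $u^+,v^+$ be the updates computed with $d=\nabla\Psi(z_k)$ in place of $d_k$. The point $u^+$ is within $6R$ of $z^*$, so it lies in $\mathcal B$. We follow the standard estimate for Nesterov's method [26]. Smoothness, convexity of the squared norm, and the identity $\theta(v_k-z_k)=z_k-u_k$ give

$$\Psi(u^+)\le\Psi(z_k)-\frac{\|d\|^2}{4m^2},$$

$$\tfrac14\|v^+-z^*\|^2\le\tfrac{1-\theta}4\|v_k-z^*\|^2+\tfrac\theta4\|z_k-z^*\|^2+\big\langle d,(1-\theta)u_k+\theta z^*-z_k\big\rangle+\frac{\|d\|^2}{4m^2}.$$

Add these and use strong convexity at $z_k$ toward $u_k$ and $z^*$. The result is $\Lambda(u^+,v^+)\le(1-\theta)\Lambda(u_k,v_k)$.

In particular, $u^+$ and $v^+$ lie within $4R$ of $z^*$, and $\|\nabla\Psi(u^+)\|\le4m^2R$. By (9), the actual updates differ from them by at most $R/(2m^9)$ and $R/m^8$. This increases $\Lambda$ by at most $3R^2/m^7=\theta\cdot6R^2/m^6$, which proves (a) for $k+1$.

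For (b), the update rules give

$$z_{k+1}-z_k=\theta(v_{k+1}-z_{k+1})+\theta\big(v_{k+1}-(1-\theta)v_k-\theta z_k\big).$$

Each bracket is a difference of two points within $4R$ of $z^*$. Hence $\|z_{k+1}-z_k\|\le8R/m$, and $\|z_{k+1}-\tilde z_k\|\le9R/m$.

*Step 3: the output.* At $k=N$, claim (a) gives $\Lambda\le8R^2/m^6$, so $\|z_N-z^*\|\le6R/m^3$. Therefore $\|d_N\|\le7R/m\le R/2$.

Put $y'=y+d_N$, which lies in $B(y_0,2R)$. By (8), $\nabla\Psi(Z(y'))=\nabla\Psi(\tilde z_N)$. Since $\nabla\Psi$ is injective, $\tilde z_N=Z(y')$. The output is thus $W(y')$, a halving step. ∎

**Proof of Theorem 4.1.** Put $r_j=(11m)^jr_0$. At a pair whose subgradient has norm at most $mr_{j+1}$, Definition 2.1 and (6) give

$$\nu\le\min\{\rho,\ 11^{2j+2}m^{2j+4}\rho_{r_0}\}<\sigma_j/4\qquad(0\le j\le J). \tag{10}$$

Call an input *admissible* at level $j$ if its subgradient norm is at most $mr_j$ and its residual is at most $r_j$. We show by downward induction that admissible inputs produce halving steps.

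At level $J$, this follows from (10) and $(m+12)r_J\le mr_{J+1}$. For $j<J$ we have $mr_j+10m^2r_j\le mr_{j+1}$ and $9mr_j\le r_{j+1}$. So Lemma A.1 applies, and each successive inner call is admissible.

Each level makes $O(m\log^2m)$ calls to the next, which gives the count. ∎

## Appendix B. Analysis of the adaptive algorithm

In this appendix, the constant in $\omega$ may increase from line to line.

**Accepted pairs.** The initial step satisfies

$$4L\|x_1-x_0\|\le\|g_1\|\le6L\|x_1-x_0\|,\qquad f(x_1)\le f(x_0)-\tfrac92L\|x_1-x_0\|^2.$$

It therefore decreases $f$ by at least $\|g_1\|^2/(8L)$. So $\|g_1\|^2\le8L\Delta$, and there are $O(\log Q)$ phases.

In every later step, $\sigma t\le\varepsilon/8$. If an accepted pair has $\|g'\|>\varepsilon$, then (7) gives

$$f(x')\le f(x)-\frac{\|g'\|^2}{4\sigma},\qquad\text{and hence}\qquad\|g'\|^2\le20L\Delta. \tag{11}$$

Otherwise the pair is the final output, and $f$ increases by at most $\varepsilon^2/(640L)$. This is less than the initial decrease. Thus every accepted pair satisfies $f(x')\le f(x_0)$.

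**Lemma B.1 (One phase).** *A phase with target $\gamma$ and starting gap $\Delta'=f(x)-f^*$ uses at most*

$$\omega\left[1+\frac{\sqrt{\kappa\Delta'}}\gamma+\big(\sqrt{\kappa\rho_\gamma}+\rho_\gamma\big)\frac{\Delta'}{\gamma^2}\right]$$

*calls. The bound also holds with $\rho$ in place of $\rho_\gamma$ and a power of $\log Q$ in place of $\omega$.*

*Proof.* Set

$$J=\Big\lceil\sqrt{\log Q/\log\log Q}\Big\rceil,\qquad\Omega=5\cdot11^{2J+2}\cdot27^4\,(5Q)^{2/J}\le\omega.$$

Let $\bar\sigma=5L\cdot2^{-i}$ be the smallest number of this form, with $i\ge0$, that is at least

$$\min\big\{5L,\ \max\{\Omega\rho_\gamma,\ \gamma^2/\Delta'\}\big\}.$$

Here $\gamma^2/0=\infty$. Then $5L/\bar\sigma\le5Q$, so $i=O(\log Q)$. Run $(i,J)$ receives an inverse polylogarithmic share of the calls, and it suffices to bound the cost of this run.

*The run is never abandoned.* Before it ends, $\|g\|>\gamma$. Hence $\sigma\ge\bar\sigma$ and $m\le27(5Q)^{1/(2J)}$. Either $\sigma=5L\ge5\rho$, or

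$$\sigma\ge\Omega\rho_\gamma\|g\|^2/\gamma^2\ge\Omega\rho_{\|g\|}.$$

In both cases (6) holds with $r_0=\|g\|$. The choice of $m$ ensures $\sigma_J\ge\kappa$.

Put $R=\|g\|/\sigma$ and $y_0=x+g/\sigma$. By (10) and Lemma 2.4, there is a branch $W$ through $(x,g)$ on $B(y_0,4R)$, and its subgradients have norm at most $5\|g\|$. Theorem 4.1 and Lemma 2.3 show inductively that the repeated calls are halving steps on $W$. They end at $w'=W(y')$ with $\|y'-x\|\le t$. Smoothness of the envelope gives

$$f(x')+\frac{\|g'\|^2}{2\sigma}=E(y')\le E(y_0)+\langle g,y'-y_0\rangle+\frac\sigma2\|y'-y_0\|^2=f(x)+\frac\sigma2\|y'-x\|^2.$$

So (7) holds. Moreover, (5) gives $\|g'\|\le\|g\|+\sigma\|y'-y_0\|\le4\|g\|$.

*The number of steps.* Consider the steps that do not end the phase. By (11), each one with $\|g'\|\ge\|g\|/2$ decreases $f$ by at least $\|g\|^2/(16\sigma)\ge\gamma^2/(16\bar\sigma)$. There are at most $A=16\bar\sigma\Delta'/\gamma^2$ of these.

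Every other step halves $\|g\|$. The norm starts at most $2\gamma$, stays above $\gamma$, and grows by at most a factor $4$ per step. Hence there are at most $2A+1$ other steps.

*The cost.* We have $s=O(\log Q)$ and $k=O(Q)$. Together with (11), this shows that each step calls $\mathrm{Halve}_0$ only $O(\log Q)$ times. Each such call costs at most

$$(Cm\log^2m)^J\le(C\log^2Q)^J\big(1+\sqrt{\kappa/\bar\sigma}\big)\le\omega\big(1+\sqrt{\kappa/\bar\sigma}\big).$$

The total is at most $\omega(1+\bar\sigma\Delta'/\gamma^2)(1+\sqrt{\kappa/\bar\sigma})$. The first claim now follows from $\kappa\le5L$ and

$$\min\{5L,\gamma^2/\Delta'\}\le\bar\sigma\le2\Omega\rho_\gamma+2\gamma^2/\Delta'.$$

For the second claim, repeat the argument with $J=1$ and with $5\rho$ in place of $\Omega\rho_\gamma$. ∎

**Proof of Theorem 5.1.** Every phase has $\gamma\ge\varepsilon$, $\Delta'\le\Delta$ and $\rho_\gamma/\gamma^2\le\rho_\varepsilon/\varepsilon^2$. Summing Lemma B.1 over the $O(\log Q)$ phases proves statement 1, and also its version with $\rho$.

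Under (3) and (4), we have $\rho_\gamma\le M\gamma$ and $\Delta'\le2D\gamma$. This proves statement 2. Applying (4) to the output proves statement 3.

Now let $f$ be convex, so that $\rho=0$, and put $D_0=\|x_0-x^*\|$. Monotonicity gives, for every pair $w=(x,g)$ and every $\sigma$,

$$\|x-x^*\|^2+\|g\|^2/\sigma^2\le\|\pi_\sigma(w)-x^*\|^2. \tag{12}$$

The first pair satisfies $\|\pi_{5L}(x_1,g_1)-x_0\|\le\frac14\|g_1\|/(5L)$. By (12), both $\|x_1-x^*\|$ and $\|g_1\|/(5L)$ are then at most $\frac43D_0$.

By (7) and (12), each later accepted step increases the distance to $x^*$ by at most $t$. If there is any later step, then $\varepsilon<\|g_1\|$, and these tolerances sum to at most $\varepsilon/(5L)\le\frac43D_0$.

Thus every accepted pair lies within $3D_0$ of $x^*$ and satisfies $f(x)-f^*\le3D_0\|g\|$. The proof above used (4) only at such pairs. The second claim of Lemma B.1 gives the polylogarithmic factor. ∎

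## Appendix C. The incremental solver: proof of Proposition 6.1

We use the SARAH estimator [15]. As in [14], its variance is controlled by cocoercivity of $\nabla f_i+\ell\,\mathrm{id}$. For a difference $\xi$ of gradients of $f_i$ at two points, this gives

$$\|\xi\|^2\le(L-\ell)\langle\xi,\delta x\rangle+L\ell\|\delta x\|^2\le L\langle\xi,\delta x\rangle+2L\ell\|\delta x\|^2. \tag{13}$$

**The solver.** Let the input $(w,y,\sigma)$ satisfy the conditions of Section 4.1, with residual $r=\sigma R>0$. Put

$$\varphi=\psi+\tfrac\sigma2\|\cdot-y\|^2,\qquad b=\frac{c}{\log(4/\zeta)}\le1,\qquad\eta=\frac b{5n\sigma},\qquad T=\Big\lceil\frac{64}{\eta\sigma}\Big\rceil.$$

Since $\sigma\ge\kappa$, we have $\eta L\le b/5$, $\eta\sigma\le1/5$ and $\eta(L+4L\ell/\sigma)\le b$.

In this appendix, $x_0=x$, $v_0=\nabla F(x)$ and $s_0=g+\sigma(x-y)-v_0\in\partial\varphi(x_0)$. For $t=1,\dots,T$, draw a uniform index $i_t$ and set

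$$x_t=\operatorname{prox}_{\eta\varphi}(x_{t-1}-\eta v_{t-1}),\qquad d_t=\frac{x_{t-1}-x_t}\eta,\qquad s_t=d_t-v_{t-1}\in\partial\varphi(x_t),$$

$$\xi_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{t-1}),\qquad v_t=v_{t-1}+\xi_t.$$

Let $q_t=\nabla F(x_t)+s_t$. Then $w_t=(x_t,\,q_t-\sigma(x_t-y))$ is a pair with $\pi_\sigma(w_t)=y+q_t/\sigma$. The solver returns the $w_t$ with the smallest $\|d_t\|$. This needs one more full gradient, so the total cost is $O(n/b)$.

For the analysis, put

$$u_t=v_t+s_t,\qquad e_t=v_t-\nabla F(x_t),\qquad P_t=-\langle q_t-q_{t-1},d_t\rangle.$$

Call time $t$ *regular* if $\|u_t\|^2+\sum_{k\le t}P_k\le2r^2$ and $\|e_t\|\le r/8$. Time $0$ is regular. Let $W$ be the branch through $w$ on $B(\pi_\sigma(w),12R)$.

**Staying on the branch.** We claim that if all times before $t$ are regular, then $w_t$ lies on $W$, $\|q_t\|\le2r$, and

$$\tfrac12\sigma\eta\|d_t\|^2\le P_t\le6r^2. \tag{14}$$

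Argue by induction on $t$. Monotonicity of $\partial\varphi$ and the identity $s_t-s_{t-1}=d_t-u_{t-1}$ give $\|d_t\|\le\|u_{t-1}\|\le\sqrt2\,r$. Also

$$q_t=d_t+\nabla F(x_t)-\nabla F(x_{t-1})-e_{t-1},\qquad\text{so}\qquad\|q_t\|\le\tfrac65\|d_t\|+\tfrac r8\le2r. \tag{15}$$

The images of $w_{t-1}$ and $w_t$ under $\pi_{1/\eta}$ are therefore at most $6\eta r$ apart. Since $1/\eta>4\rho$, the segment between these images lifts to a path in $\Gamma$ from $w_{t-1}$ to $w_t$.

By (5), along this path $x$ moves by at most $8\eta r\le2R$ and $g$ by at most $6r$. Its image under $\pi_\sigma$ thus stays within $8R$ of $\pi_\sigma(w_{t-1})$, and within $11R$ of $\pi_\sigma(w)$. Lemma 2.3 puts $w_t$ on $W$. Inequality (2) on $W$ gives the lower bound in (14), and Cauchy–Schwarz gives the upper bound.

**Concentration.** Suppose again that all times before $t$ are regular, and let $\mathbb E_t$ average over $i_t$. The quantities $x_t,d_t,P_t$ do not depend on $i_t$. By (13), (14) and monotonicity of $\partial\varphi$,

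$$\mathbb E_t\|\xi_t\|^2\le\eta(L+4L\ell/\sigma)P_t\le bP_t.$$

We have $u_t=d_t+\xi_t$ and $\|d_t\|^2\le\|u_{t-1}\|^2+2\langle s_t-s_{t-1},d_t\rangle$. Hence

$$\mathbb E_t\|u_t\|^2\le\|u_{t-1}\|^2-2P_t+bP_t\le\|u_{t-1}\|^2-P_t.$$

With $Y_t=\sum_{k\le t}(\|u_k\|^2-\mathbb E_k\|u_k\|^2)$, it follows that $\|u_t\|^2+\sum_{k\le t}P_k\le r^2+Y_t$.

Stop the martingales $e_t/r$ and $Y_t/r^2$ at the first irregular time. Up to and including that time,

$$\sum_{k\le t}P_k\le8r^2,\qquad\|\xi_t\|\le br,\qquad\big|\|u_t\|^2-\|d_t\|^2\big|\le4r\|\xi_t\|.$$

Both martingales thus have increments $O(b)$ and total conditional variance $O(b)$.

A Hilbert-space martingale that starts at zero, with increments at most $a$ and total conditional variance at most $V$, ever reaches norm $z$ with probability at most $2\exp(-z^2/(2V+2az/3))$ [27]. For small enough $c$, with probability at least $1-\zeta$ we therefore have $\|e_t\|\le r/8$ and $Y_t\le r^2$ throughout. On this event every time is regular.

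Then (14) gives $\min_t\|d_t\|^2\le4r^2/(\sigma\eta T)\le r^2/16$. By (15), the returned pair has residual at most $r/2$. It lies on $W$, so it is a halving step. ∎

## Appendix D. The lower bound: proof of Theorem 5.2

We adapt the chain of Carmon, Duchi, Hinder and Sidford [7, Part II] so that negative curvature forces a large gradient. Let $\alpha=a/L$, $h(t)=\min\{|t|,1-t\}$, and

$$\Phi(y)=\frac{\sqrt\alpha}2(1-y_1)^2+\frac12\sum_{k=2}^K(y_k-y_{k-1})^2+\alpha\sum_{k=1}^K\int_{y_k}^1h(t)\,dt.$$

This function is nonnegative, $6$-smooth and $\alpha$-weakly convex, with $\Phi(0)=\sqrt\alpha/2+\alpha K/4$. It is convex near every $y$ whose coordinates all satisfy $|y_k|>1/2$.

**Lemma D.1.** *If $|y_k|\le1/2$ for some $k$, then $\|\nabla\Phi(y)\|\ge\alpha^{3/4}/700$.*

*Proof.* Let $T$ be the first such index. Put

$$\beta=\frac{\sqrt\alpha}{96},\qquad z_k=1-y_k,\qquad\lambda_k=(1+\beta)^{-(k-T)_+},\qquad t_k=\lambda_kz_k,\qquad v_k=\lambda_k^2z_k.$$

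Let $X$ be the sum of $t_k^2$ over the indices with $|y_k|>1/2$, and $Y$ the sum over the other indices. A geometric series gives $Y\le2/\beta$. Let

$$S=\sqrt\alpha\,t_1^2+\sum_{k\ge2}(t_k-t_{k-1})^2.$$

Sum the inequality $z_k^2-z_{k-1}^2\le(1+\alpha^{-1/2})(z_k-z_{k-1})^2+\sqrt\alpha\,z_{k-1}^2$ over $2\le k\le T$. Since $z_T\ge1/2$, we get $\sqrt\alpha/4\le2S+\alpha X$.

Next we use three facts. First,

$$(z_k-z_{k-1})(v_k-v_{k-1})=(t_k-t_{k-1})^2-(\lambda_k-\lambda_{k-1})^2z_kz_{k-1}.$$

Second, $(\lambda_k-\lambda_{k-1})^2\le\beta^2\lambda_k\lambda_{k-1}$. Third, $z_kh(y_k)$ is nonnegative, and it is at least $z_k^2/3$ when $|y_k|>1/2$. Together they give

$$P:=-\langle\nabla\Phi(y),v\rangle\ge S+\frac{\alpha X}3-\beta^2(X+Y)\ge\frac{\sqrt\alpha}{48}+\frac{\alpha X}{12}.$$

Also $\|v\|^2\le X+Y\le9216P/\alpha$. Hence

$$\|\nabla\Phi(y)\|^2\ge\frac{P^2}{\|v\|^2}\ge\frac{\alpha^{3/2}}{48\cdot9216}.\qquad∎$$

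Set $b=8400\,\varepsilon/(L\alpha^{3/4})$ and $f(x)=\frac L6b^2\,\Phi(U^\top x/b)$, where $U$ has $K$ orthonormal columns. Then $f$ is $L$-smooth and $\nu\le a$. By Lemma D.1, $\|\nabla f\|\ge2\varepsilon$ wherever $\nu>0$, and also wherever $(U^\top x)_K=0$.

If $K\ge\alpha^{-1/2}$, the initial gap is at most $C\varepsilon^2K/\sqrt{La}$. We may therefore take $K=\lfloor\sqrt{La}\,\Delta/(C\varepsilon^2)\rfloor$. This is at least $2\alpha^{-1/2}$ when $\varepsilon^2\le ca\Delta$.

Since $h(0)=0$, the function $\Phi$ is a zero-chain: if $y_k=\dots=y_K=0$, then $\partial_j\Phi(y)=0$ for all $j>k$. For any zero-chain and any deterministic method, the resisting-oracle construction of [7, Part I] provides a matrix $U$ such that $(U^\top x)_K=0$ at the first $K$ iterates. None of these iterates is $\varepsilon$-stationary. ∎

## References

1. C. Paquette, H. Lin, D. Drusvyatskiy, J. Mairal, Z. Harchaoui. Catalyst acceleration for gradient-based non-convex optimization. arXiv:1703.10993.
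2. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NIPS, 2015.
3. O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
4. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.
5. W. Kong, J. Melo, R. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM J. Optim.*, 2019.
6. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
7. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points, Parts I and II. *Math. Program.*, 2020 and 2021.
8. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.
9. G. Lan, Y. Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multi-block optimization. arXiv:1805.05411.
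10. Z. Chen, Y. Xu, H. Hu, T. Yang. Katalyst: Boosting convex Katayusha for non-convex problems with a large condition number. arXiv:1809.06754.
11. Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.
12. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
13. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
14. L. Condat, P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737.
15. L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
16. I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
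17. D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
18. O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
19. K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. ICLR, 2025.
20. J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.
21. R. Poliquin, R. T. Rockafellar. Prox-regular functions in variational analysis. *Trans. Amer. Math. Soc.*, 1996.
22. R. T. Rockafellar. Variational convexity and the local monotonicity of subgradient mappings. *Vietnam J. Math.*, 2019.
23. R. T. Rockafellar, R. Wets. *Variational Analysis*. Springer, 1998.
24. D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
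25. Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020.
26. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.
27. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
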